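# Matching Lower Bounds for the Complex Quasi-Newton Proximal Method in Compressed Sensing MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient-driven denoisers turn compressed sensing MRI reconstruction into the minimization of a least-squares term plus a smooth regularizer. The complex quasi-Newton proximal method (CQNPM) of Hong et al. solves this problem with a Hermitian rank-1 metric, safeguarded by thresholds $\theta_1<\theta_2$. It is fast in experiments, but its guaranteed rate is far worse than that of the proximal gradient method. This paper shows that, apart from one removable factor, the loss is real.

For $L$-smooth regularizers and costs with proximal Polyak–Łojasiewicz constant $\nu$, where $\sqrt{\theta_1\theta_2}\ll L\le\theta_2$, $\nu\ll L$ and $\theta_1\le1/2$, the best constant stepsize has worst-case complexity $\Theta\big(\frac L\nu\frac{\theta_2}{\theta_1}\log\frac1\varepsilon\big)$. For strongly convex regularizers with curvature between the thresholds and a large condition number $\kappa$, the complexity is $\Theta(\kappa^2\log\frac1\varepsilon)$, both for the best constant stepsize and for backtracking. The lower bounds assume a small skipping tolerance and an initial metric that is a not too small multiple of the identity. The examples have three unknowns, and their regularizers are constructed rather than trained.

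**Index Terms**—CS MRI, gradient-driven denoiser, quasi-Newton, lower bound, backtracking, complex domain.

## I. Introduction

Compressed sensing (CS) MRI shortens a scan by measuring only part of k-space. A model-based reconstruction then solves
$$\min_{x\in\mathcal C}\ F(x)\equiv h(x)+f(x),\qquad h(x)=\tfrac12\|Ax-y\|^2,\tag{1}$$
where $A$ is the forward model, $y$ is the data, and $\mathcal C\subseteq\mathbb C^N$ is closed and convex. With gradient-driven denoisers [3], [4], the regularizer $f$ is trained so that $x-\nabla f(x)$ removes noise. It is smooth and may be nonconvex.

Hong et al. [1] proposed CQNPM for (1) and reported large speedups over first-order methods. This paper asks how far their convergence guarantee can be improved.

### A. Guarantees for Quasi-Newton Proximal Methods

Let $\nabla f$ be $L$-Lipschitz, and let $F$ satisfy the proximal Polyak–Łojasiewicz (PL) inequality with constant $\nu$. The proximal gradient method contracts the cost gap by $1-\nu/L$ per iteration [5].

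For CQNPM with metrics $\underline\eta I\preceq B_k\preceq\overline\eta I$, Theorem 1 of [1] allows stepsizes up to $\underline\eta/L$. The resulting factor is $1-\nu\underline\eta/(L\overline\eta)$, with
$$\underline\eta=\frac{\delta\theta_1}{1+\delta},\qquad\overline\eta=2\theta_2 .$$
Here $\theta_1,\theta_2$ are damping thresholds and $\delta$ is a skipping tolerance. For the parameters used in [1], $\overline\eta/\underline\eta\approx2\times10^{16}$.

The later analysis in [2] covers the Kurdyka–Łojasiewicz inequality, still with stepsizes $O(\underline\eta/L)$. For other zero-memory metrics and strongly convex $f$, Becker, Fadili and Ochs [10] prove factors of the form $1-\Omega(\kappa^{-2})$. These analyses use only the extreme eigenvalues of $B_k$. Since $B_k$ is built from a secant pair of $f$, one might expect a finer argument to do much better.

### B. Lower Bounds and Counterexamples

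The oracle lower bound for smooth PL functions is $\Omega((L/\nu)\log(1/\varepsilon))$ [11], and it contains no loss due to a metric. Scaled memoryless BFGS can fail on nonsmooth convex functions [12]. The Barzilai–Borwein method can cycle on a strongly convex function of one variable [13], and our Lemma 5 extends that example to relaxed steps.

The closest construction is that of Liu et al. [14], who show that the DFP method can fail to converge. They prescribe a spiral, perturb the gradients of $\frac12\|x\|^2$ along it, and realize the data with disjoint bumps. Our examples share this plan. For the convex examples we use the conjugate interpolation formula of Taylor, Hendrickx and Glineur [15].

We know of no earlier result showing that the update of CQNPM, or its real counterpart, actually loses the condition number of its metric.

### C. Contributions and Roadmap

The contributions are as follows.

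- We remove $\delta$ from the guarantee of [1]. For the parameters used there, this improves the stepsize bound and the complexity bound by a factor of $5\times10^7$.
- For nonconvex regularizers, in the parameter range of Theorem 1, we show that the resulting constant stepsize and rate are both optimal up to absolute constants.
- For strongly convex regularizers, in the parameter range of Theorem 2, we show that CQNPM squares the condition number. This remains true with the backtracking test suggested in [1].

Section II recalls the method and describes the construction. Section III states the results, and Section IV discusses their limits. The proofs are in the appendices.

## II. Proposed Construction

This section first specifies CQNPM and then reduces it to an iteration in $\mathbb C^2$ that can be steered. We write $\langle u,v\rangle=u^{\mathrm H}v$ and take gradients with respect to $\Re\langle\cdot,\cdot\rangle$.

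From $x_1\in\mathcal C$, the method computes
$$x_{k+1}=\arg\min_{x\in\mathcal C}\ \Re\langle\nabla f(x_k),x-x_k\rangle+\frac1{2\alpha_k}\|x-x_k\|_{B_k}^2+h(x).\tag{2}$$
No secant pair exists at $k=1$, so we set $B_1=\eta_1I$.

For $k\ge2$, let $s=s_k=x_k-x_{k-1}$ and $v=\beta s+(1-\beta)(\nabla f(x_k)-\nabla f(x_{k-1}))$. Put $a=\|s\|^2$, $b=\Re\langle s,v\rangle$ and $c=\|v\|^2$. The damping weight $\beta$ is the smallest number in $[0,1]$ with
$$b/a\ge\theta_1,\qquad c/b\le\theta_2,\tag{3}$$
where $0<\theta_1<1<\theta_2$. Then
$$\tau=\frac ab-\sqrt{\frac{a^2}{b^2}-\frac ac},\quad u=s-\tau v,\quad\rho=\Re\langle u,v\rangle,\quad B_k^{-1}=\tau I+\frac{uu^{\mathrm H}}\rho.\tag{4}$$
The rank-1 term is skipped if $\rho\le\delta\|u\|\|v\|$. The scaling comes from [6], [7], and the damping from [8], [9]. Throughout we assume $\delta<\frac12\sqrt{\theta_1/\theta_2}$, which holds for the values in [1].

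*Backtracking* with factor $\gamma\in(0,1)$ takes the first $\alpha_k\in\{1,\gamma,\gamma^2,\dots\}$ for which
$$f(x_{k+1})\le f(x_k)+\Re\langle\nabla f(x_k),s_{k+1}\rangle+\frac1{2\alpha_k}\|s_{k+1}\|_{B_k}^2.\tag{5}$$
This is the descent condition of [1] after cancelling $h$. It implies $F(x_{k+1})\le F(x_k)$.

The examples use two features of CQNPM. First, the secant pair includes components of $\nabla f$ along which the constraint or the data prevent motion. We take $\mathcal C=\mathbb C^2\times\{0\}$ and use the third component of $\nabla f$ to set $\tau$. Second, $uu^{\mathrm H}$ lengthens steps along both $u$ and $\mathrm iu$. The iterates can therefore zigzag between two steep walls that only the rejected trial points meet.

Call $(s,v,\tau)$ *admissible* if $s,v\in\mathbb C^2$, $b=\Re\langle s,v\rangle>0$ and $0<\tau\le b/(2\|v\|^2)$. With $u=s-\tau v$ and $a=\|s\|^2$, define
$$G(s,v,\tau)=\tau I+\frac{uu^{\mathrm H}}{\Re\langle u,v\rangle},\qquad d(s,v,\tau)=\Big(\frac a{\tau(2a/b-\tau)}-\|v\|^2\Big)^{1/2}.$$
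The *reduced iteration*, driven by vectors $e_k\in\mathbb C^2$ and scalars $\tau_k$, is
$$s_{k+1}=-\alpha_k(G_k^{-1}+\varrho I)^{-1}(x_k+\chi e_k),\qquad v_k=\hat\beta_ks_k+\pi_k(e_k-e_{k-1}).\tag{6}$$
Here $G_1=\hat\eta^{-1}I$, and $G_k=G(s_k,v_k,\tau_k)$ for $k\ge2$. We need two variants.

- **Undamped:** $\varrho=0$ and $\chi=\hat\beta_k=\pi_k=1$.
- **Damped:** $\alpha_k\equiv\varrho=\alpha$, and $\chi>0$ and $\ell\in(0,1]$ are given. With $\iota_k=\Re\langle s_k,e_k-e_{k-1}\rangle/\|s_k\|^2$, we require $|\iota_k|\le1/4$ and set $\pi_k=1/(1-\ell\iota_k)$ and $\hat\beta_k=1-\pi_k\iota_k$.

A *run* is a solution of (6) with admissible triples, together with real numbers $z_k$ such that
$$\pi_k|z_k-z_{k-1}|=d(s_k,v_k,\tau_k),\qquad k\ge2.$$
We write $E_k=(e_k,z_k)\in\mathbb C^3$ and identify $x\in\mathbb C^2$ with $(x,0)$.

## III. Convergence Analysis

This section states two assumptions and five lemmas, followed by the main results. The optimal value of (1) is $F^*$.

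**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz on $\mathbb C^N$.

**Assumption 2 (Proximal PL inequality).** For all $x\in\mathcal C$,
$$\min_{\bar x\in\mathcal C}\Big\{\Re\langle\nabla f(x),\bar x-x\rangle+\frac L2\|\bar x-x\|^2+h(\bar x)-h(x)\Big\}\le-\frac\nu L\big(F(x)-F^*\big).$$

These are the assumptions of [1], with the stepsize in the PL inequality set to $1/L$ as in [5].

**Lemma 1 (Spectrum).** *For $k\ge2$, $\frac b{2a}I\preceq B_k\preceq\frac{2c}bI$. In particular, $\frac{\theta_1}2I\preceq B_k\preceq2\theta_2I$. The rank-1 term is skipped only when $u=0$.*

For real vectors, the eigenvalue computation behind Lemma 1 is classical [6], [7].

**Lemma 2 (Pinned coordinate).** *If $(s,v,\tau)$ is admissible, then $d=d(s,v,\tau)>0$ and $b/(2\tau)<\|v\|^2+d^2\le b/\tau$. Formula (4), applied to $(s,0)$ and $(v,\pm d)$, gives a matrix $B$ whose leading $2\times2$ block is $G(s,v,\tau)^{-1}$.*

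For $x,s\in\mathbb C^2$, let $w\ne0$ be the orthogonal projection of $x$ onto $\mathbb Cs$. Given $\alpha>0$, define $n,\psi,\sigma,D$ by
$$n=x-w,\qquad\psi=\|w\|/\|x\|,\qquad s=-\alpha\sigma w,\qquad D=\det(x,s).$$
A small slope $\psi$ means that $s$ is nearly tangent to the sphere through $x$. Let $\omega>0$ be a sufficiently small absolute constant. Call $(x,s)$ *regular* if $|\sigma-1|\le\omega$ and $|\Im\sigma|\le\omega^4$.

**Lemma 3 (One step).** *Let $0<\alpha\le\omega^5$ and $0\le\varrho\le\omega^5$. Let $(x,s)$ be regular with $\|n\|\ge\|x\|/100$. Suppose*
$$v=(1+r_1)s+\alpha(\xi+r_2)n,\qquad g=x+r_3n,\qquad\tau=t\|w\|^2/\|n\|^2,$$
*where $|\xi|\le5$, $|r_1|,|r_2|\le\omega^2$, $|r_3|\le\omega^4$ and $\omega^3/4\le t\le4\omega^3$. Then $(s,v,\tau)$ is admissible, with $\tau\|v\|^2\le b/4$. Put $s'=-\alpha(G(s,v,\tau)^{-1}+\varrho I)^{-1}g$ and $x'=x+s'$. The pair $(x',s')$ is regular, and*
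$$\psi'/\psi=1+t(1+\Re\xi)+O(\omega^4),\qquad\alpha\|n'-n\|=O(\omega^3)\|s'\|,\tag{7}$$
$$D'/D=1+O(\omega),\qquad\arg(D'/D)=-t\,\Im\xi+O(\omega^4+\omega^3\psi^2).\tag{8}$$
*The implied constants are absolute and independent of $\omega$.*

Thus $\Re\xi$ steers the slope, and $\Im\xi$ steers the iterates sideways.

**Lemma 4 (Spirals).** *There are absolute constants $\omega_0>0$ and $C$ with the following property. Let $\hat\eta\ge3$ and $\alpha,\chi\alpha,\psi_*\in(0,\omega_0]$. Each variant of (6) has a run with $\alpha_k\equiv\alpha$, called the plain spiral. The undamped variant also has a run with $\alpha_1=\alpha_2=1$ and $\alpha_k=\alpha$ for $k\ge3$, called the zigzag spiral. These runs satisfy the following.*

*(a) $\|x_k\|$ decreases strictly to zero, $E_k\to0$, $\tau_k\ge\psi_*^2/C$, and $\|x_k\|^2\ge10^{-3}e^{-9\alpha\psi_*^2k}\|x_1\|^2$.*

*(b) $\|E_i-E_j\|\le C\psi_*^{-1}\|x_i-x_j\|$ for all $i,j$.*

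*(c) If $\alpha\le\psi_*/1000$, then $|\Re\langle e_j,x_i-x_j\rangle|\le\frac18\|x_i-x_j\|^2$ for all $i,j$.*

*(d) On the plain spiral, $\|E_j\|\le C\min\{\alpha\|x_j\|,\ \psi_*^{-1}\|x_i-x_j\|\}$ for all $i\ne j$.*

*(e) On the zigzag spiral, for $j\ge4$, we have $\langle e_j,s_j\rangle=0$ and $\|x_{j-1}\|^2-\|x_j\|^2\le4\alpha\psi_*^2\|x_j\|^2$. There is also $N_j\in\mathbb C^2$ with $\|N_j\|\le3\|x_j\|$ and*
$$\Re\langle N_j,s_j\rangle\ge\alpha\psi_*\|x_j\|^2/C,\qquad\Re\langle N_j,x_i-x_j\rangle\le2\|x_i-x_j\|^2\quad\text{for all }i.$$

**Lemma 5 (Cycles).** *There is an absolute constant $C_0$ such that, for each $\alpha\in(0,2)$, some convex $\varphi:\mathbb R\to\mathbb R$ with minimum zero has the following properties. Its derivative is continuous and piecewise linear with slopes in $[\alpha,C_0]$, and $(\varphi')^2\ge2\varphi$. For each $\eta\ge C_0\alpha$, there is $t_1$ such that the sequence*
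$$t_2=t_1-\frac\alpha\eta\varphi'(t_1),\qquad t_{k+1}=t_k-\alpha\,\frac{t_k-t_{k-1}}{\varphi'(t_k)-\varphi'(t_{k-1})}\,\varphi'(t_k)$$
*is periodic from $t_2$ on, with $\varphi(t_k)\ge\varphi(t_1)/C_0>0$.*

Appendices A–E prove these lemmas. Below, $C_1$ is a sufficiently large absolute constant, and
$$R_k=\frac{F(x_k)-F^*}{F(x_1)-F^*}.$$
An *instance* is a problem (1) together with a starting point.

**Theorem 1 (Nonconvex regularizers).** *Suppose*
$$\theta_1\le\tfrac12,\qquad C_1\sqrt{\theta_1\theta_2}\le L\le\theta_2,\qquad0<\nu\le L/C_1,\qquad\eta_1\ge C_1\max\{\theta_1,\nu\}.$$
*Run CQNPM with constant stepsize $\alpha$ on instances that satisfy Assumptions 1 and 2.*

1. *If $\alpha\le\theta_1/(2L)$, every instance has $R_{k+1}\le\big(1-\frac{\alpha\nu}{2\theta_2}\big)^{k-1}$ for all $k$.*
2. *If $\alpha\le C_0\theta_1/L$, some instance in $\mathbb C^3$ has $R_k\ge10^{-4}\exp(-C_1\alpha\nu k/\theta_2)$ for all $k$.*
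3. *If $\alpha>C_0\theta_1/L$, some instance in $\mathbb C^3$ has $R_k\ge1/C_1$ for all $k$.*

**Theorem 2 (Strongly convex regularizers).** *Suppose $\theta_1\le\mu<L\le\theta_2$, $\kappa=L/\mu\ge C_1$ and $\eta_1\ge C_1\mu$. Run CQNPM on instances in which $f$ is $\mu$-strongly convex and satisfies Assumption 1.*

1. *With constant $\alpha\le1/(2\kappa)$, every instance has $R_{k+1}\le(1-\frac\alpha{2\kappa})^{k-1}$. With backtracking, every instance has $R_{k+1}\le(1-\frac\gamma{4\kappa^2})^{k-1}$.*
2. *With constant $\alpha\le C_0/\kappa$, some instance in $\mathbb C^3$ has $R_k\ge10^{-4}\exp(-C_1\alpha k/\kappa)$ for all $k$.*
3. *With constant $\alpha>C_0/\kappa$, some instance in $\mathbb C^3$ has $R_k\ge1/C_1$ for all $k$.*
4. *For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $\kappa\ge C_\gamma$, then with backtracking some instance in $\mathbb C^3$ has $R_k\ge10^{-4}\exp(-C_\gamma k/\kappa^2)$ for all $k$.*

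**Corollary 1 (No constraint).** *For any finite horizon, the lower bounds in both theorems hold up to that horizon on instances with $\mathcal C=\mathbb C^3$.*

Appendices F–H give the proofs. Consider the number of iterations that guarantees $R_k\le\varepsilon$, for small $\varepsilon$. Under the hypotheses of the theorems, it is as follows.

| Class | Stepsize rule | CQNPM | Proximal gradient |
|---|---|---|---|
| Theorem 1 | best constant | $\Theta\big(\frac L\nu\frac{\theta_2}{\theta_1}\log\frac1\varepsilon\big)$ | $O\big(\frac L\nu\log\frac1\varepsilon\big)$ |
| Theorem 2 | best constant, or backtracking with fixed $\gamma$ | $\Theta\big(\kappa^2\log\frac1\varepsilon\big)$ | $O\big(\kappa\log\frac1\varepsilon\big)$ |

In Theorem 2(4), every rejected trial point increases $F$. Replacing (5) by any weaker test that still enforces descent therefore gives the same iterates.

## IV. Conclusion and Future Work

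In the parameter ranges studied here, the linear rate and the stepsize bound of [1] can be improved by a factor of order $1/\delta$ and no further. The remaining gap to the proximal gradient method belongs to the algorithm. Several limitations remain.

- **Constants and trained denoisers.** Our constants are large and not optimized. We do not claim that the numerical thresholds in [1] meet the hypotheses of the lower bounds, although Lemma 1 applies to them. Our results do not contradict the experiments in [1].
- **Other stepsize rules.** The lower bounds do not cover line searches with a curvature condition. The backtracking example works because the accepted secant pairs never see the walls.
- **Other updates.** The constant-stepsize examples have real iterates and gradients. The backtracking example uses the Hermitian structure, and we make no claim about the real update with backtracking.

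## Appendix A. Proof of Lemma 1

Let $\tau\le\tau_+$ be the roots of $t^2-2(a/b)t+a/c$. Their sum and product give $b/(2c)<\tau\le\tau_+<2a/b$. Using $c\tau^2+a=2ac\tau/b$, we obtain
$$\|u\|^2=2\tau(ac-b^2)/b=2(a/b-\tau)(b-\tau c)=(\tau_+-\tau)\rho .$$
The eigenvalues of $B_k^{-1}$ therefore belong to $\{\tau,\tau_+\}$. With (3), this proves the bounds.

Since $b/c=2\tau\tau_+/(\tau+\tau_+)$, we have $\rho/c=\tau(\tau_+-\tau)/(\tau+\tau_+)$. If $u\ne0$, then $\rho>0$ and
$$\frac{\rho^2}{\|u\|^2c}=\frac\tau{\tau+\tau_+}\ge\frac{b^2}{4ac}\ge\frac{\theta_1}{4\theta_2}>\delta^2 .\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

By Cauchy–Schwarz, $\tau\le a/(2b)$. Hence $c=a/(\tau(2a/b-\tau))$ satisfies $\|v\|^2\le b/(2\tau)<c\le b/\tau$. Moreover, $\tau$ is the smaller root of $t^2-2(a/b)t+a/c$.

So (4) returns this $\tau$, the vector $(u,\mp\tau d)$, and $\rho=\Re\langle u,v\rangle-\tau d^2$. The inverse of the leading block of $B$ is the Schur complement of the last entry of $B^{-1}$, namely
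$$\tau I+uu^{\mathrm H}\Big(\frac1\rho-\frac{\tau^2d^2/\rho^2}{\tau+\tau^2d^2/\rho}\Big)=\tau I+\frac{uu^{\mathrm H}}{\rho+\tau d^2}=G(s,v,\tau).\qquad\blacksquare$$

## Appendix C. Proof of Lemma 3

We have $\tau=O(\omega^3)$, $b=(1+O(\omega^2))\|s\|^2$, and $\tau\alpha^2\|n\|^2=t\|s\|^2/|\sigma|^2$. Hence $\tau\|v\|^2=O(\omega^3)b$, which gives admissibility.

The eigenvalues of $G$ are $\tau$ and $1+O(\omega^2)$. Therefore
$$(G^{-1}+\varrho I)^{-1}=\tau'I+p_0\,uu^{\mathrm H}/\|s\|^2,$$
with real $\tau'=\tau(1+O(\omega^5))$ and real $p_0=1+O(\omega^2)$. Next,
$$u=(1-\tau+O(\omega^5))s-\alpha\tau(\xi+r_2)n,\qquad\langle u,g\rangle=-\alpha\bar\sigma\|w\|^2\big(1-\tau+t\bar\xi+O(\omega^4)\big).$$
Substituting $s=-\alpha\sigma w$ and collecting the coefficients of $w$ and $n$ gives $s'=-\alpha p(w+qn)$, where
$$p=p_0\big(1-\tau+t\bar\xi+O(\omega^4)\big),\qquad q=\tau\big(1+\xi+O(\omega)\big).$$

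For any step of this form, projecting onto $\mathbb C(w+qn)$ yields the exact identities
$$\lambda=\frac{\|w\|^2+\bar q\|n\|^2}{\|w\|^2+|q|^2\|n\|^2},\quad w'=(\lambda-\alpha p)(w+qn),\quad n'-n=(1-\lambda)w-\lambda qn,\quad\sigma'=\frac p{\lambda-\alpha p}.\tag{9}$$
Here $|q|\|n\|=O(\omega^3)\|w\|$ and $\lambda=1+t(1+\bar\xi)+O(\omega^4)$. Since $\|x'\|=(1+O(\alpha))\|x\|$, we obtain (7) and $\sigma'=1+O(\omega^2)$.

The matrix that defines $s'$ is Hermitian, so $\langle s',g\rangle$ is real. From $x'=g-r_3n+s'$ we get
$$\alpha|\Im\sigma'|\,\|w'\|^2=|\Im\langle s',x'\rangle|\le|r_3|\,\alpha|pq|\,\|n\|^2=O(\omega^7)\,\alpha\|w\|^2.$$
Thus $(x',s')$ is regular for small $\omega$.

Finally, $D=-\alpha\sigma\det(n,w)$ and $D'=\det(x,s')=-\alpha p(1-q)\det(n,w)$. So $D'/D=p(1-q)/\sigma$. This gives (8), because $q=O(\omega^3\psi^2)$ and $\arg\sigma=O(\omega^4)$. $\blacksquare$

## Appendix D. Proof of Lemma 4

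Take $\omega_0\le\omega^5$. In Steps 1–4, implied constants do not depend on $\omega$. A subscript $k$ on $w,n,\psi,D$ refers to the pair $(x_k,s_k)$.

**Step 1: the first three iterations.** For the plain spiral, let $\lambda_1=\alpha/(\hat\eta+\varrho)$ and set
$$x_1=(1,\chi\lambda_1/20),\quad e_1=(0,-\lambda_1/20),\quad e_2=e_3=0,\quad\tau_2=\tfrac13,\quad\tau_3=\omega^3.$$
Then $s_2=(-\lambda_1,0)$ and $\iota_2=\iota_3=0$. In both variants, $v_2=\lambda_1(-1,1/20)$ and $v_3=s_3$. Direct evaluation gives
$$s_3=-\alpha\big[(1.0008\ldots,\ 0.0166\ldots)+O(\omega^5)\big],\qquad s_4=-\alpha\Big(\frac{w_3}{1+\varrho}+\frac{\omega^3n_3}{1+\varrho\omega^3}\Big).$$
In particular, $\frac1{61}<\|n_3\|/\|x_3\|<\frac1{59}$, $\|x_1\|-\|x_2\|\ge\lambda_1/2$, and $\|x_2\|-\|x_3\|\ge\alpha/2$.

For the zigzag spiral, let $\upsilon=\psi_*/(10-\psi_*)$ and $r=10/(\hat\eta-1-\upsilon)\le6$. Set
$$x_1=(1,10+r),\quad e_1=(-1,\upsilon r),\quad e_2=(-1,0),\quad e_3=0,\quad\tau_2=\tfrac13,\quad\tau_3=\omega^3\psi_*^2.$$
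The first unit step gives $x_2=(1,10)$ and $v_2=(1+\upsilon)s_2$. The second gives $x_3=(1,\psi_*)$, with $n_3=(1,0)$ and $v_3=s_3+n_3$. Then
$$G_3x_3=\big(\tau_3(1+O(\psi_*)),\ \psi_*(1+O(\omega^3))\big).$$

All triples so far are admissible. In both spirals, $s_4=-\alpha p(w_3+qn_3)$ with real $p=1+O(\omega^3)$ and real $q=O(\omega^3\psi_3^2)$. By (9), $(x_4,s_4)$ is regular and $\psi_4=\psi_3(1+O(\omega^3))$.

**Step 2: controlling the slope.** Put $\vartheta_3=0$. For $k\ge4$, set
$$\vartheta_k=\vartheta_{k-1}+\xi_k,\qquad e_k=\alpha\vartheta_kn_k,\qquad\tau_k=t_k\|w_k\|^2/\|n_k\|^2.$$
The controls come in two kinds of blocks.

| Block | Values of $\xi_k$ | Nominal $t_k/\omega^3$ |
|---|---|---|
| down | $-3-\mathrm i,\ -3+\mathrm i,\ 3-4\mathrm i,\ 3+4\mathrm i$ | $2,\ 2,\ \frac12,\ \frac12$ |
| up | $-\mathrm i,\ \mathrm i$ | $2,\ 2$ |

The plain spiral uses only the real parts of these $\xi_k$ and the nominal $t_k$, so it stays real. The zigzag spiral uses the listed $\xi_k$, and Step 3 adjusts its $t_k$ by $O(\omega^4)$. At the start of a block we choose "down" if $\psi_k>\psi_*$ and "up" otherwise. As an exception, the plain spiral begins with fifty up blocks, so it has $e_k=0$ for $2\le k\le103$.

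The $\xi_k$ in each block sum to zero, and $|\vartheta_k|\le6$. We have
$$e_k-e_{k-1}=\alpha\xi_kn_k+\alpha\vartheta_{k-1}(n_k-n_{k-1}).$$
By (7), the last term has norm $O(\omega^3)\|s_k\|$. Also $\|s_k\|=O(\alpha\|n_k\|)$. Hence $\iota_k=O(\omega^3)$, and Lemma 3 applies inductively with $r_1,r_2=O(\omega^3)$ and $r_3=\chi\alpha\vartheta_k$.

By (7), a down block changes $\log\psi_k$ by $-4\omega^3+O(\omega^4)$, and an up block changes it by $4\omega^3+O(\omega^4)$. The condition $\|n_k\|\ge\|x_k\|/100$ is therefore preserved, and
$$\psi_*/2\le\psi_k\le2\max\{\psi_*,e^{-\omega^3k/2}\}.\tag{10}$$
On the zigzag spiral, $\psi_k=\psi_*(1+O(\omega^3))$. Regularity gives, for $k\ge4$,
$$\|x_{k-1}\|-\|x_k\|=(1+O(\omega))\,\alpha\psi_k^2\|x_k\|=(1+O(\omega))\,\psi_k\|s_k\|.\tag{11}$$
By (10), $\sum_{l=4}^k\alpha\psi_l^2\le4\alpha\psi_*^2k+4\omega^2$. Since $\|x_1\|^2\le257\|x_3\|^2$, the claims about $x_k$ and $\tau_k$ in (a) follow.

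**Step 3: controlling the sideways position.** Let $\phi=0$ for the plain spiral and $\phi=\omega^3\alpha\psi_*$ for the zigzag spiral. We will choose a second orthonormal basis of $\mathbb C^2$, with coordinates $(x^+,x^-)$. Put $\zeta_k=x_k^+/x_k^-$, and let $\Delta_k$ be the principal logarithm of $\zeta_k/\zeta_{k-1}$. We maintain
$$\log|\zeta_k|=(-1)^k\phi\quad(k\ge3),\qquad\Im\Delta_k>0\quad(k\ge4).\tag{12}$$
In these coordinates, $\zeta_k/\zeta_{k-1}-1=-\det(x_k,s_k)/(x_k^-x_{k-1}^+)$. As long as (12) holds up to index $k$, it follows that
$$|\Delta_k|=(2+O(\alpha))\frac{\|n_k\|\|s_k\|}{\|x_k\|^2},\qquad\frac{\Delta_{k+1}}{\Delta_k}=(1+O(\alpha))\frac{D_{k+1}}{D_k}.\tag{13}$$

For the plain spiral, take $x^\pm=(x^{(1)}\pm\mathrm ix^{(2)})/\sqrt2$, exchanged if necessary so that $\Im\Delta_4>0$. Real vectors have $|\zeta|=1$, and (8) and (13) preserve the sign of $\Im\Delta_k$.

For the zigzag spiral, the angle between the complex lines through $x_3$ and $x_4$ is $\alpha\psi_*(1+O(\omega))>\phi$. The angle between the lines through $(e^{-\phi},1)$ and $(e^{\phi+\mathrm i\varsigma},1)$ is at most $\phi$ at $\varsigma=0$, and it equals $\pi/2$ at $\varsigma=\pi$. Two pairs of complex lines with the same angle are unitarily equivalent. Hence some basis gives (12) up to $k=4$.

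Suppose (12) holds up to $k$. Then $\Re\Delta_k=2(-1)^k\phi$ and $|\Delta_k|=2\alpha\psi_*(1+O(\omega))$, so
$$\arg\Delta_k=\pi/2-(-1)^k\omega^3+O(\omega^4).$$
Blocks start at even indices, so $\Im\xi_k$ has sign $(-1)^{k+1}$. By (8) and (13), for every $t_k\in[\omega^3/4,4\omega^3]$ we have $\Im\Delta_{k+1}>0$ and
$$\Re\Delta_{k+1}=2(-1)^k\alpha\psi_*\big(\omega^3-t_k|\Im\xi_k|+O(\omega^4)\big).$$
The left side is continuous in $t_k$. By the intermediate value theorem, some $t_k=2\omega^3/|\Im\xi_k|+O(\omega^4)$ makes it exactly $-2(-1)^k\phi$. This closes the joint induction of Steps 2 and 3.

**Step 4: distances and property (c).** Let $3\le i<j$ and $S=\sum_{l=i+1}^j\|s_l\|$.

Suppose first that $S>\|x_i\|/4$. Then (10) and (11) give $\|x_i-x_j\|\ge\psi_*\|x_i\|/16$. Both $e_i$ and $e_j$ have norm at most $6\alpha\|x_i\|$, so (c) holds for this pair when $\alpha\le\psi_*/1000$.

Suppose next that $S\le\|x_i\|/4$. Each $\Delta_l$ has argument close to $\pi/2$, so (13) gives
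$$\frac S{100\|x_i\|}\le\sum_{l=i+1}^j\Im\Delta_l\le1 .$$
Also $|\zeta_j-\zeta_i|=|\det(x_j,x_i)|/|x_i^-x_j^-|=O(\|x_i-x_j\|/\|x_i\|)$. Hence $S=O(\|x_i-x_j\|)$. For $m\in\{i,j\}$ with $m\ge4$, the identity $\langle n_l,s_l\rangle=0$ and (7) yield
$$|\langle e_m,x_j-x_i\rangle|\le6\sum_{l=i+1}^j\alpha\|n_m-n_l\|\|s_l\|=O(\omega^3)S^2\le\tfrac18\|x_i-x_j\|^2$$
for small $\omega$. For $m=3$ we have $e_m=0$.

It remains to check pairs that contain index 1 or 2.

- *Plain spiral.* We have $\|e_1\|=\lambda_1/20$, and every other point is at least $\lambda_1/2$ from $x_1$. Any other nonzero $e_j$ has $j\ge104$ and norm at most $6\alpha$. By (11), such an $x_j$ is at least $90\alpha$ from $x_1$ and $x_2$.
- *Zigzag spiral.* All $\|e_j\|\le1.01$, and $x_1,x_2$ are at least 9 from every later point. For the pair $\{1,2\}$, we have $\langle e_2,s_2\rangle=0$ and $\langle e_1,s_2\rangle=-\upsilon\|s_2\|^2$.

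This proves (c). Without any relation between $\alpha$ and $\psi_*$, the same distance estimates give
$$\alpha\psi_*\|x_j\|=O(\|x_i-x_j\|)\qquad(j\ge3,\ i\ne j).\tag{14}$$

**Step 5: the third component.** From now on $\omega$ is fixed, and constants may depend on it. Let $k_0=2$ for the plain spiral and $k_0=3$ for the zigzag spiral. Set $z_{k_0}=0$. The sizes of the increments $z_k-z_{k-1}$ are prescribed. Their signs are arbitrary for $k\le k_0$, and for $k>k_0$ we choose the sign opposite to that of $z_{k-1}$.

For $k>k_0$ we have $\tau\|v\|^2\le b/4$, so Lemma 2 gives $b/(4\tau)\le d^2\le b/\tau$. Hence there are constants $c',C'>0$ with
$$c'\alpha\|x_k\|\le|z_k-z_{k-1}|\le C'\alpha\|x_k\|.$$
Since $\|x_{k-1}\|\le(1+2\alpha)\|x_k\|$, induction gives, for small $\omega_0$,
$$|z_k|\le\max\{C'\alpha\|x_k\|,\ C'\alpha\|x_{k-1}\|-c'\alpha\|x_k\|\}=C'\alpha\|x_k\|.$$
Thus $\|E_j\|=O(\alpha\|x_j\|)$ for $j\ge3$, and $E_j\to0$. By (14), $\|E_j\|=O(\psi_*^{-1}\|x_i-x_j\|)$ for these $j$ and all $i\ne j$.

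Lemma 2 also gives $\|E_1-E_2\|=O(\|s_2\|)$. On the plain spiral, $E_2=0$ and $\|s_2\|=\lambda_1\le\alpha$, which proves (d) and hence (b). On the zigzag spiral, $E_1$ and $E_2$ have norm $O(1/\psi_*)$, and the distance bound of 9 proves (b).

**Step 6: property (e).** Its first two claims follow from the definition of $e_j$ and from (11). Let $j$ be even; for odd $j$, exchange $x^+$ and $x^-$. Define
$$Q(x)=e^{-\phi}|x^+|^2-e^\phi|x^-|^2,\qquad N_j=\nabla Q(x_j).$$
Then $|Q(x)|\le2\|x\|^2$ and $\|N_j\|\le3\|x_j\|$. By (12), $Q(x_j)=0$, $Q(x_i)\le0$ for $i\ge3$, and $Q(x_{j-1})\le-\frac32\phi\|x_j\|^2$. Since $Q$ is quadratic,
$$\Re\langle N_j,x_i-x_j\rangle=Q(x_i)-Q(x_i-x_j).$$
For $i\ge3$ this is at most $2\|x_i-x_j\|^2$. For $i\le2$, the same bound follows from $\|x_i-x_j\|\ge9$. Taking $i=j-1$ gives
$$\Re\langle N_j,s_j\rangle\ge\tfrac32\phi\|x_j\|^2-2\|s_j\|^2\ge\phi\|x_j\|^2.\qquad\blacksquare$$

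## Appendix E. Proof of Lemma 5

For $\alpha\le5/4$, let $q\in(0,1)$ solve $\alpha^2q=1-q^2$, and put $p=(1+q-\alpha)/(1+q+\alpha)$. Then $q>0.48$ and $1/15<p<q$. Interpolate $\varphi'(\pm p)=\pm q$ and $\varphi'(\pm1)=\pm1$ linearly. Outside $[-1,1]$, use the slope $\bar m=(1+q)/(1+p)$. The identities
$$1-\alpha\frac{1+p}{1+q}=p,\qquad p-\alpha q\frac{1-p}{1-q}=-1$$
show that $1,p,-1,-p$ is a cycle. The slopes lie in $[\alpha/5,15]$, and $\varphi'(t)/t\ge1$.

For $5/4\le\alpha\le2$, choose $p\in(0,1)$ with
$$J+(\alpha-p)(1-p)=1,\qquad J=\frac{p^2}{1+(\alpha-1)p}.$$
The left side equals $\alpha\ge5/4$ at $p=0$ and $1/\alpha\le4/5$ at $p=1$. So a root exists, and all roots stay uniformly away from 0 and 1. Interpolate
$$\varphi'(0)=p/\alpha-1,\qquad\varphi'(1-p)=p/\alpha-J,\qquad\varphi'(1)=p/\alpha,$$
and use the slope $\bar m=1$ outside $[0,1]$. The secant slopes along $0,1,1-p,0$ are $1$, $J/p$ and $\alpha-p$. Substitution shows that $1,1-p,0$ is a cycle. All slopes lie between two positive absolute constants.

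In both cases, if $\eta\ge2\alpha\bar m$, take $t_1=1+\alpha\varphi'(1)/(\eta-\alpha\bar m)\in(1,2]$. Then $t_2=1$, and the incoming secant slope is $\bar m$, exactly as on the cycle.

On the cycle, $|\varphi'|$ is bounded below by an absolute constant. Hence so is $\varphi(t_k)/\varphi(t_1)$. Finally, let $t^*$ be the minimizer. Multiply $\varphi$ by an absolute constant so that all slopes of $\varphi'$ are at least $\alpha$ and $\varphi'(t)/(t-t^*)\ge2$. Convexity then gives $\varphi(t)\le\varphi'(t)(t-t^*)\le\varphi'(t)^2/2$. $\blacksquare$

## Appendix F. Proof of Theorem 1

**Part 1.** We use the argument of [1], [5] with the bounds of Lemma 1. Condition (5) holds whenever $B_k\succeq\alpha_kLI$.

Suppose (5) holds, $B_k\preceq\overline\eta I$, and $t=\alpha_kL/\overline\eta\le1$. Let $\bar x$ be the minimizer in Assumption 2 at $x_k$. Compare $x_{k+1}$ with $x_k+t(\bar x-x_k)$ in (2). Convexity of $h$ gives
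$$F(x_{k+1})-F^*\le\big(1-\alpha_k\nu/\overline\eta\big)\big(F(x_k)-F^*\big).\tag{15}$$
For $k\ge2$, apply (15) with $\overline\eta=2\theta_2$. The first step satisfies (5), so it does not increase $F$.

**Part 2.** Let $\mathcal C=\mathbb C^2\times\{0\}$ and $h(x)=\nu\|x\|^2$. With $C$ from Lemma 4, set
$$\hat\alpha=\frac{2\nu\alpha}{\theta_1},\quad\ell=\frac{\theta_1}{1-\theta_1},\quad\chi=\frac\ell{2\nu},\quad\hat\eta=\frac{\eta_1}{\theta_1},\quad\psi_*^2=\frac{2C\theta_1}{\theta_2}.$$
The numbers $\alpha$, $\hat\alpha$, $\chi\hat\alpha\le2\alpha$ and $\psi_*$ are as small as needed when $C_1$ is large. Take the damped plain spiral with stepsize $\hat\alpha$.

Let $\Xi$ be a smooth cutoff supported in the unit ball of $\mathbb C^3$ and equal to one near zero. With $r_k=\frac13\inf_{i\ne k}\|x_i-x_k\|$, define
$$f(x)=\ell\sum_k\Xi\Big(\frac{x-x_k}{r_k}\Big)\Re\langle E_k,x-x_k\rangle .$$
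We have $0<r_k\le\|x_k\|/3$. The supports are disjoint and accumulate only at zero, and $\nabla f(x_k)=\ell E_k$. Lemma 4(d) gives, for $x\ne0$,
$$\|\nabla^2f(x)\|=O(\ell/\psi_*)=O(\sqrt{\theta_1\theta_2}),\quad\|\nabla f(x)\|=O(\alpha\nu)\|x\|,\quad|f(x)|=O(\alpha\nu)\|x\|^2.$$
Thus $f$ is continuously differentiable at zero as well, and Assumption 1 holds. Moreover, $F=(1+O(\alpha))h$ and $F^*=0$.

For Assumption 2, take $\bar x=(1-t)x$ with $t=2\nu/L$. Since $h$ is a quadratic form with $h(x)\ge\nu\|x\|^2$, the expression in braces is at most
$$\big(O(\alpha)t+t-2t+t^2\big)h(x)\le-\frac\nu LF(x).\tag{16}$$

We now check by induction that CQNPM follows the spiral. For $k\ge2$, the quotient $b/a$ in (3) equals $\beta+(1-\beta)\ell\iota_k$. It is below $\theta_1$ at $\beta=0$ and first reaches $\theta_1$ at $\beta=\theta_1\hat\beta_k$. At this value the damped vector is
$$\theta_1\big(v_k,\ \pi_k(z_k-z_{k-1})\big).$$
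By Lemmas 2 and 4(a), it has $c/b\le\theta_1/\tau_k\le\theta_2/2$. So (3) selects this $\beta$.

By Lemmas 1 and 2, the leading block of $B_k$ is $\theta_1G_k^{-1}$. This also holds for $k=1$. The optimality condition of (2) is therefore
$$\ell e_k+\frac{\theta_1}\alpha G_k^{-1}s_{k+1}+2\nu(x_k+s_{k+1})=0,$$
which is (6) with stepsize $\hat\alpha$. Lemma 4(a) finishes the proof, since $\hat\alpha\psi_*^2=4C\alpha\nu/\theta_2$.

**Part 3.** Take $A=0$, $y=0$ and $\mathcal C=\mathbb C^3$. For $\alpha<2$, let $m=\max\{\theta_1/\alpha,\nu\}$, write $t=\Re x^{(1)}$, and set
$$f(x)=m\varphi(t)+\frac L2(\|x\|^2-t^2).\tag{17}$$
The slopes of $m\varphi'$ lie in $[\theta_1,L]$, and $\|\nabla f\|^2\ge2\nu f$. Both assumptions hold, and there is no damping. Started at $(t_1,0,0)$, CQNPM is the iteration of Lemma 5 with $\eta=\eta_1/m\ge C_0\alpha$.

For $\alpha\ge2$, take $f=\frac m2\|x\|^2$, with $m\in\{L/2,L\}$ chosen so that $|1-\alpha m/\eta_1|\ge1/3$. Then $\|x_2\|\ge\|x_1\|/3$, and $x_{k+1}=(1-\alpha)x_k$ for $k\ge2$. $\blacksquare$

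## Appendix G. Proof of Theorem 2

Strong convexity and cocoercivity give $b/a\ge\mu$ and $c/b\le L$ at $\beta=0$. So damping never acts, and Lemma 1 gives $\frac\mu2I\preceq B_k\preceq2LI$ for $k\ge2$.

**Parts 1 and 3.** Let $x^*$ be the minimizer. Taking $\bar x=x+(x^*-x)/\kappa$ shows that Assumption 2 holds with $\nu=\mu$. Every $\alpha_k\le1/(2\kappa)$ passes (5), so backtracking returns $\alpha_k\ge\gamma/(2\kappa)$. Part 1 follows from (15) with $\overline\eta=2L$.

For Part 3, use (17) with $m=\mu/\alpha$ when $\alpha<2$, and the same quadratic as before when $\alpha\ge2$.

**A convex regularizer through a spiral.** Put $M=(\kappa-1)/2$, $\psi_*=8C/\sqrt M$ and $\hat\eta=\eta_1/(2\mu)$. Take either undamped spiral, with $\alpha\le\psi_*/1000$. Define
$$\tilde f_k=\tfrac14\|x_k\|^2,\qquad\tilde g_k=\tfrac12x_k+E_k.$$
By Lemma 4(b) and (c),
$$\tilde f_i-\tilde f_j-\Re\langle\tilde g_j,x_i-x_j\rangle\ge\tfrac18\|x_i-x_j\|^2,\qquad\|\tilde g_i-\tilde g_j\|^2\le\tfrac M{16}\|x_i-x_j\|^2.\tag{18}$$
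Following [15], set
$$\Phi(p)=\sup_i\Big\{\Re\langle p,x_i\rangle-\tilde f_i+\frac1{2M}\|p-\tilde g_i\|^2\Big\}.$$
The data are bounded, so $\Phi$ is finite and $1/M$-strongly convex. Its conjugate $\Phi^*$ is therefore convex, with an $M$-Lipschitz gradient.

Fix $j$, and let $p$ satisfy $\Re\langle p,x_i-x_j\rangle\le\frac1{16}\|x_i-x_j\|^2$ for all $i$. Bounding each term of the supremum with (18) gives
$$\Phi(\tilde g_j+p)\le\Re\langle\tilde g_j+p,x_j\rangle-\tilde f_j+\|p\|^2/M.\tag{19}$$
At $p=0$, the term $i=j$ attains this bound. Hence $x_j\in\partial\Phi(\tilde g_j)$, so $\Phi^*(x_j)=\tilde f_j$ and $\nabla\Phi^*(x_j)=\tilde g_j$.

The function $f_0=\Phi^*+\frac14\|\cdot\|^2$ thus satisfies
$$f_0(x_j)=\tfrac12\|x_j\|^2,\qquad\nabla f_0(x_j)=x_j+E_j.$$
For $p$ as above, (19) and Fenchel's inequality also give, for all $x$,
$$f_0(x)\ge\tfrac12\|x_j\|^2+\Re\langle x_j+E_j+p,x-x_j\rangle-\|p\|^2/M.\tag{20}$$

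Take $f=2\mu f_0$, $h=0$ and $\mathcal C=\mathbb C^2\times\{0\}$. Then $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz. Letting $j\to\infty$ shows that zero is the minimizer and $F^*=0$. By Lemmas 1 and 2, CQNPM with the stepsizes of the spiral is exactly (6), and $R_k=\|x_k\|^2/\|x_1\|^2$.

**Part 2.** For large $\kappa$, we have $\alpha\le C_0/\kappa\le\psi_*/1000$. Use the plain spiral and Lemma 4(a), noting that $\psi_*^2=O(1/\kappa)$.

**Part 4.** Put $\gamma'=1/\gamma-1$ and $K=C(3+2\gamma')/\gamma'$. Let $\alpha$ be the smallest power of $\gamma$ that exceeds $9K^2/M$, so $\alpha\le9K^2/(\gamma M)$. For $\kappa\ge C_\gamma$, we have $\alpha\le\psi_*/1000$ and $K\psi_*\le1/32$.

Use the zigzag spiral. We show that backtracking selects its stepsizes, working with $f$ and $B_k$ divided by $2\mu$. Along the spiral,
$$f_0(x_{k+1})-f_0(x_k)-\Re\langle\nabla f_0(x_k),s_{k+1}\rangle=\tfrac12\|s_{k+1}\|^2-\Re\langle e_k,s_{k+1}\rangle .$$
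Compare this with the last term of (5), and divide both by $\|s_{k+1}\|^2$.

- For $k=1$, the two sides are $\frac12+\upsilon$ and $\hat\eta/2$.
- For $k=2$, they are $\frac12$ and $(1+\upsilon)/2$.
- For $k\ge3$, the first is at most $\frac58$ and the second is at least $1/(8\alpha)$.

So every intended step passes (5) strictly.

Now let $j\ge4$. The trial point from $x_{j-1}$ with stepsize $\alpha/\gamma$ is $\tilde x=x_j+\gamma's_j$. By Lemma 4(e), we may use $p=K\psi_*N_j$ in (20). The same lemma gives
$$\Re\langle x_j+E_j,s_j\rangle=\Re\langle x_j,s_j\rangle\ge-2\alpha\psi_*^2\|x_j\|^2.$$
Therefore
$$f_0(\tilde x)-f_0(x_{j-1})\ge\psi_*^2\|x_j\|^2\Big[\Big(\frac{\gamma'K}C-2-2\gamma'\Big)\alpha-\frac{9K^2}M\Big]=\psi_*^2\|x_j\|^2\Big[\alpha-\frac{9K^2}M\Big]>0 .$$
All trial points lie on one ray from $x_{j-1}$. By convexity, every larger trial step also increases $F$ and is rejected. Backtracking thus returns $\alpha$ at every iteration after the second. Since $\alpha\psi_*^2$ is at most a constant depending on $\gamma$ times $\kappa^{-2}$, Lemma 4(a) gives the bound. $\blacksquare$

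## Appendix H. Proof of Corollary 1

The nonconvergent examples are already unconstrained. In the spiral examples, drop the constraint and add $\frac W2|x^{(3)}|^2$ to $h$. This appends one measurement to $A$. The instance stays in its class, because $f$ is unchanged and (16) holds for the new $h$. The values $F^*=0$ and $F(x_1)$ are also unchanged.

As $W\to\infty$, the solution of (2) tends to the constrained solution, locally uniformly in $x_k$ and $B_k\succ0$. The metric depends continuously on the last two iterates near the spiral. Indeed, $u\ne0$ there, and either damping is absent or $\beta$ is fixed by the first condition in (3) while the second is strict. In Theorem 2(4), every backtracking decision is strict as well.

By induction, any finite number of iterates converges to those of the spiral. The added term is nonnegative, and the spiral examples satisfy their lower bounds strictly. A sufficiently large $W$ therefore gives the claim. $\blacksquare$

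## References

[1] T. Hong, Z. Xu, S. Y. Chun, L. Hernandez-Garcia, and J. A. Fessler, "Convergent complex quasi-Newton proximal methods for gradient-driven denoisers in compressed sensing MRI reconstruction," arXiv:2505.04820, 2025.

[2] T. Hong, U. Villa, and J. A. Fessler, "A convergent generalized Krylov subspace method for compressed sensing MRI reconstruction with gradient-driven denoisers," arXiv:2508.11219, 2025.

[3] R. Cohen, Y. Blau, D. Freedman, and E. Rivlin, "It has potential: Gradient-driven denoisers for convergent solutions to inverse problems," *NeurIPS*, 2021.

[4] S. Hurault, A. Leclaire, and N. Papadakis, "Gradient step denoiser for convergent plug-and-play," *ICLR*, 2022.

[5] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," *ECML PKDD*, 2016.

[6] H. Wolkowicz, "Measures for symmetric rank-one updates," *Math. Oper. Res.*, 1994.

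[7] M. R. Osborne and L. Sun, "A new approach to symmetric rank-one updating," *IMA J. Numer. Anal.*, 1999.

[8] F. E. Curtis, "A self-correcting variable-metric algorithm for stochastic optimization," *ICML*, 2016.

[9] X. Wang, X. Wang, and Y.-X. Yuan, "Stochastic proximal quasi-Newton methods for non-convex composite optimization," *Optim. Methods Softw.*, 2019.

[10] S. Becker, J. Fadili, and P. Ochs, "On quasi-Newton forward-backward splitting: Proximal calculus and convergence," *SIAM J. Optim.*, 2019.

[11] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," *COLT*, 2023.

[12] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," arXiv:1810.00292, 2018.

[13] O. Burdakov, Y.-H. Dai, and N. Huang, "Stabilized Barzilai-Borwein method," arXiv:1907.06409, 2019.

[14] B. Liu, Z. Wang, Z. Wen, Y. Yuan, and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

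[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.
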